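# Stable A/B/n Testing: Exact Comparison of Nearby Learners via Deferred Feedback Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a learning algorithm online means comparing many versions that differ only slightly. Tree-Coupled A/B Testing (TCAB; Wen, 2026) gives each of $J$ versions a horizon-$T$ trajectory with exactly its standalone law, and buys an extra reward only when two versions disagree. One therefore expects nearby versions to cost about $T$ queries in total. We show that this can fail when the versions learn, and we give a design that repairs it.

On exponential-weights learners whose differences vanish as $T$ grows, TCAB uses $\Omega(JT)$ queries. For two such learners at distance $\varepsilon$, every design that assigns feedback round by round needs $\Omega(T/\log(1/\varepsilon))$ extra queries.

Our design, Deferred-Choice A/B Testing (DCAB), occasionally collects two observations in a round and decides later which learner receives which. It is exact in every environment, stationary or not. For regular finite-dimensional learners with stable mean dynamics and nondegenerate noise, it uses $T+O(T\sqrt\ell)$ queries. Here $\ell$ is, up to a term that vanishes for fixed $J$, the length of a tree connecting the learners' rules. No assumption on regret or reward gaps is needed. The square root is optimal among designs with short delay.

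## 1 Introduction

Many online experiments compare versions of one algorithm, with a changed learning rate, exploration level or score adjustment. Each version learns from its own feedback, so a faithful comparison needs a separate trajectory for each. Running $J$ versions independently for $T$ rounds takes $JT$ users.

Wen (2026) showed how such trajectories can share rewards without any change in their laws. TCAB places the candidates on a tree and maximally couples neighbors in every round. Its expected cost is $T$ plus the accumulated total variation along the edges.

That paper names two situations in which the cost should be close to $T$. In one, all candidates converge to a unique optimal action, and a cost bound is proved. In the other, the candidates are similar to begin with, as in a hyperparameter sweep. The cost identity does not settle this second situation, because it evaluates each candidate on its own history. After one mismatch the histories differ, which can cause further mismatches.

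This feedback can destroy the saving. Consider learners with the usual step size $\eta=T^{-1/2}$, whose states differ by $D$. They mismatch with probability of order $|D|$, and each mismatch moves $D$ by about $\eta$. The difference thus gains variance $\eta^2|D|$ per round, compared with $\eta^2|D|^2$ if both saw the same data. Over $T$ rounds the resulting noise $\sqrt{|D|}$ overwhelms $|D|$ itself.

The remedy is to postpone the assignment of feedback. DCAB serves users with one common policy and collects a second observation in a fraction $q$ of the rounds. A suitably biased choice between the two gives each learner its exact law. These choices are made jointly at the end of a short block, when the rewards are known. For rules at distance $\varepsilon$, this lowers the unwanted variance to $\eta^2(|D|+\varepsilon)^2/q$ per round. The remaining freedom is used to bring separated learners back together.

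For two learners at distance $\varepsilon$ and large $T$, the worst-case costs are as follows.

| Design | Extra queries |
|---|---|
| TCAB, with learning switched off | $O(\varepsilon T)$ |
| TCAB | $\Theta(T)$ |
| Any round-by-round design | $\Omega(T/\log(1/\varepsilon))$ |
| DCAB, with delay $T^{1/4}$ | $O(\sqrt\varepsilon\,T)$ |
| Any design with delay at most $\varepsilon^4T$ | $\Omega(\sqrt\varepsilon\,T)$ |

**Contributions.**

1. We introduce DCAB and prove that it is exact in arbitrary nonstationary environments. It screens no contexts, so its query count is also the number of users it touches.
2. We prove that $J$ nearby learners cost $T+O(T\sqrt\ell)$ queries, with a constant independent of $J$. Without nondegenerate noise, the overhead is still $O(T/\log(1/\ell))$.
3. We prove the lower bounds in the table. They show that TCAB can lose a factor of order $J$, and that full-horizon planning of one-step couplings cannot match DCAB.
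4. When reward gaps are $O(T^{-1/2})$, every pairwise contrast has variance $O(T\sqrt\ell)$ under DCAB. Under TCAB it can remain $\Omega(T)$.

## 2 Related literature

**Exact comparison of learning algorithms.** The closest work is Wen (2026), from which we take the exactness requirement and the policy tree. Our lower bounds are consistent with its theorems, which assert optimality only within a round. Artificial Replay (Meng, Chen and Gao, 2026) reuses the rewards of context-free bandits across time, and so relies on stationarity. Our fallback step is the rejection replay of Li et al. (2011), applied within a round.

**One-step couplings.** Angel and Spinka (2019) and Phan et al. (2026) study how to couple many distributions at once. Theorem 5.3(b) applies to every design that uses such a coupling round by round. The split coupling of Anderson (2012) is an analogue of TCAB for parameter sensitivities of Markov chains.

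**Thinning and diffusion methods.** Dwivedi et al. (2019) realize a slightly perturbed density by occasionally choosing between two samples. Our selection rule is a symmetric form of that idea. Reflection coupling is due to Lindvall and Rogers (1986), and our concave potential follows Eberle (2016). Cheng et al. (2020) combine such potentials with a blockwise central limit theorem for stochastic gradients.

Those diffusion couplings have access to all the noise, whereas an experiment must pay for any noise it wants to rearrange. Our results quantify that price. The lower bounds use the test function of Yamada and Watanabe (1971) and a sequential information inequality in the style of Wolfowitz (1947). The scaling of Section 5.4 is the weak-signal regime of Kuang and Wager (2024).

## 3 Problem formulation

### 3.1 Nonstationary contextual environment

Fix a horizon $T\ge3$, actions $[K]$ and a standard Borel context space. An environment is an arbitrary unknown sequence $(P_t,Q_t)_{t\le T}$. A *query* in round $t$ draws a fresh context $X\sim P_t$, lets the experiment choose an action $A$, and returns a fresh reward $R\sim Q_t(\cdot\mid X,A)$. We call $O=(X,A,R)$ an *observation* and write $N(T)$ for the total number of queries.

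### 3.2 Candidate learners

Put $\eta=T^{-1/2}$. Learner $j\in\{0,\dots,J-1\}$ has a state $W^j_t\in\mathbb R^d$ with deterministic initial value. On its own, it makes one query per round and updates:

$$
A_t\sim\pi_{j,t}(\cdot\mid W^j_t,X_t),\qquad W^j_{t+1}=W^j_t+\eta\,g_{j,t}(W^j_t,O_t).
$$

Its total reward is $S_j$. Let $b_{j,t}(w)$ be the mean of $g_{j,t}(w,O_t)$ when the learner acts from state $w$.

**Assumption 3.1 (Regular, nearby rules).** For some $L\ge2$, we have $\pi_{j,t}\ge1/L$ and $|g_{j,t}|\le L$, and both functions are $L$-Lipschitz in $w$. A tree $E$ on the learners, rooted at $0$, carries known lengths $\varepsilon_e$ such that, for $e=\{i,j\}$,

$$
|W^i_1-W^j_1|\le\varepsilon_e,\qquad \|\pi_{i,t}-\pi_{j,t}\|_\infty\le L\varepsilon_e,\qquad \|g_{i,t}-g_{j,t}\|_\infty\le L\varepsilon_e .
$$

This assumption does not involve the environment, and it suffices for exactness. The next two assumptions are used only to bound cost and variance.

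**Assumption 3.2 (Stable mean dynamics).** Each $b_{j,t}$ has an $L$-Lipschitz Jacobian. For $e=\{i,j\}$ and $|w-w'|\ge\varepsilon_e$,

$$
\langle b_{j,t}(w)-b_{i,t}(w'),\,w-w'\rangle\le L\eta\,|w-w'|^2 .
$$

**Assumption 3.3 (Nondegenerate noise).** When learner $j$ acts from any state $w$, the covariance of $g_{j,t}(w,O_t)$ is at least $L^{-1}I_d$.

Assumption 3.2 ensures that noise-free versions of neighboring learners stay close. It holds in three common cases.

- **Importance-weighted learners, in every environment.** If $g_{j,t}=\varphi_t(x,a,r)/\pi_{j,t}(a\mid w,x)$ for a common $\varphi_t$, then $b_{j,t}(w)$ depends on neither $j$ nor $w$. This covers EXP3 and EXP4 (Auer et al., 2002) with an exploration floor, and with nearby learning and exploration rates.
- **Smooth policy-gradient learners with reward gaps $O(\eta)$.** For $g=r\nabla_w\log\pi$, the identity $\sum_a\nabla_w\pi(a\mid w,x)=0$ gives $|b_{j,t}(w)-b_{i,t}(w')|=O(\eta)(|w-w'|+\varepsilon_e)$.
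- **Smooth, strongly contracting mean dynamics.** Here the condition holds after the $\varepsilon_e$ are multiplied by a constant.

Increasing a length preserves the assumptions. We therefore replace each $\varepsilon_e$ by $\max\{\varepsilon_e,\,T^{-1/8}\log T\}$, and then define

$$
\ell=\sum_{e\in E}\varepsilon_e .
$$

Positive constants $c,C$ depend only on $d$ and $L$, and may change from line to line.

### 3.3 Operational access

The experiment can evaluate every $\pi_{j,t}$ and $g_{j,t}$. It may make several queries in a round, but cannot return to an earlier round. The observation that a learner receives for round $t$ must be one of the round-$t$ queries.

**Definition 3.1 (Delayed design).** Split the rounds into consecutive blocks of length $B$. A design is *$B$-delayed* if it meets two conditions:

- It assigns the observations of each block by the end of that block.
- In every environment, given everything the design saw or drew before a block, each learner's block has its standalone conditional law.

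Such a design gives every learner its standalone trajectory law. The case $B=1$ is the conditional exactness of Wen (2026, Definition 5.1), with no restriction to edge-local sharing.

## 4 Deferred-Choice A/B Testing

Let $B=\lfloor T^{1/4}\rfloor$. Fix a block, and write $W^j$ for the states at its start. For an edge $e$ from parent $i$ to child $j$, set

$$
D_e=W^j-W^i,\qquad \delta_e=|D_e|+\varepsilon_e,\qquad \Gamma=\sum_e\delta_e,\qquad q=\sqrt\Gamma .
$$

Sections 4.1 and 4.2 apply while $\Gamma\le\Gamma_0$. The constant $\Gamma_0\le(8L^3)^{-2}$ is fixed in Appendix C.

### 4.1 Choosing between two observations

All queries in the block use the policy $\bar\pi_t=\pi_{0,t}(\cdot\mid W^0,\cdot)$. In round $t$, query $O_t$. Independently, with probability $q$, query a second observation $O'_t$. Otherwise put $O'_t=O_t$. These pairs form the *log* of the block.

Define

$$
h_{j,t}(w,o)=\frac{\pi_{j,t}(a\mid w,x)}{\bar\pi_t(a\mid x)},\qquad m_{j,t}(w)=\frac{h_{j,t}(w,O_t)-h_{j,t}(w,O'_t)}{q}.
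$$

A *pass* of learner $j$ goes through the log in order. In round $t$ and state $w$, it draws a sign $\sigma_t$ with mean $m_{j,t}(w)$. It takes $O_t$ if $\sigma_t=1$ and $O'_t$ otherwise, and then updates its state.

Within a block a state moves by at most $L\eta B\le L\Gamma$. Assumption 3.1, applied along the path to the root, gives

$$
|h_{j,t}-1|\le2L^3\Gamma,\qquad |m_{j,t}|\le4L^3\Gamma/q\le\tfrac12. \tag{1}
$$

So passes are well defined. Once the log is collected, any number of them can be simulated without further queries.

### 4.2 Coupling the passes

Evaluate the following quantities at the starting state $W^j$:

$$
v_{j,t}=\frac{g_{j,t}(O_t)-g_{j,t}(O'_t)}2,\qquad M_j=\sum_t\left[\frac{g_{j,t}(O_t)+g_{j,t}(O'_t)}2+m_{j,t}v_{j,t}\right].
$$

Let $V_j$ be the $d\times B$ matrix with columns $(1-m_{j,t}^2)^{1/2}v_{j,t}$. The *displacement* of a pass that ends in state $w$ is $(w-W^j)/\eta-M_j$. Given the log, it is approximately $N(0,V_jV_j^\top)$.

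**Targets.** Draw $\gamma^0\sim N(0,I_B)$ and move down the tree. Call an edge $e=(i,j)$ *reflecting* if $|D_e|\ge3\varepsilon_e$. If $e$ is reflecting and $V_iV_i^\top$ is invertible, let $z$ be the unit vector in the direction $V_i^\top(V_iV_i^\top)^{-1}D_e$, and set

$$
\gamma^j=\gamma^i-2\langle z,\gamma^i\rangle z .
$$

Otherwise set $\gamma^j=\gamma^i$. The target of learner $j$ is $V_j\gamma^j$.

**Matching.** For each $j$, simulate $n=B^{d+4}$ independent passes. Insert the target at a uniformly random position among $n-1$ fresh draws from $N(0,V_jV_j^\top)$. Find a perfect matching between the displacements and the Gaussian vectors that minimizes total squared distance, breaking ties by a fixed rule. Learner $j$ receives the pass matched to its target.

The Gaussian vectors only determine which pass is selected. Every observation that a learner receives is real.

### 4.3 The algorithm

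In a *fallback round*, make queries with uniformly random actions. Attach an independent uniform $U\in[0,1]$ to each, and stop at the first with $U\le1/L$. Learner $j$ takes the first query with $U\le\pi_{j,t}(A\mid W^j_t,X)$. Such a round uses $L$ queries on average.

> **Algorithm 1 (DCAB).** For each full block:
> 1. Compute $\Gamma$. If $\Gamma>\Gamma_0$, use fallback rounds until the horizon and stop.
> 2. Collect the log with $q=\sqrt\Gamma$.
> 3. Draw the targets along the tree.
> 4. Select one pass per learner by matching, and update the states.
>
> Use fallback rounds for a final incomplete block.

For fixed $d$, the number of arithmetic operations and rule evaluations is polynomial in $T$ and $J$.

We also use a *constant-rate variant*. It takes $q=\min\{1,C_1/\log(1/\ell)\}$ for a constant $C_1$, has no reflecting edges, and falls back once $\Gamma>\Gamma_0q$. The bounds (1) still hold.

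## 5 Exactness and reward-query efficiency

### 5.1 Exact trajectory marginals

**Theorem 5.1 (Exactness).** Under Assumption 3.1, both versions of DCAB are $B$-delayed designs. In every environment, each learner has exactly its standalone trajectory law. For integrable rewards, every contrast $S_j-S_i$ is therefore unbiased.

### 5.2 Nearby learners cost nearly one trajectory

**Theorem 5.2 (Query cost).** Suppose Assumptions 3.1 and 3.2 hold.

(a) Under Assumption 3.3, DCAB satisfies

$$
\mathbb E N(T)\le T+CT\sqrt\ell .
$$

(b) Without Assumption 3.3, and for $\ell\le1/2$, the constant-rate variant satisfies

$$
\mathbb E N(T)\le T+\frac{CT}{\log(1/\ell)} .
$$

For $J$ values of one hyperparameter in a range of width $\varepsilon$, a path gives $\ell\le C\varepsilon+JT^{-1/8}\log T$. The whole sweep then takes $T+o(T)$ users if $\varepsilon\to0$ and $J=o(T^{1/8}/\log T)$. By contrast, when its edge distances are positive, TCAB screens $(J-1)T$ additional contexts on average (Wen, 2026, Proposition 4.1).

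### 5.3 Lower bounds and the scope of optimality

All three lower bounds use one family. A safe action pays $0$, and a risky action pays $\pm1$ with equal probability. The context consists of a unit vector $\phi\in\mathbb R^d$ and a sign $s$. The learner with *offset* $\alpha\in[0,1/8]$ starts at $W_1=0$ and plays the risky action with probability $p_t$, where

$$
p_t=F(\langle W_t,\phi_t\rangle)+\alpha s_t,\qquad W_{t+1}=W_t+\eta\frac{R_t\phi_t}{p_t},\qquad F(w)=\frac14+\frac1{2(1+e^{-w})}.
$$

For $d=1$ we take $\phi\equiv1$, and offset $0$ is then EXP3 with uniform exploration. For $d=2$ we take $\phi$ uniform on the circle. Assumptions 3.1–3.3 hold with an absolute $L$ and edge lengths $|\alpha_i-\alpha_j|$.

**Theorem 5.3 (Lower bounds).** There are absolute constants $c,\varepsilon_*>0$ such that the following hold for $\varepsilon\le\varepsilon_*$.

(a) *TCAB.* Let $d=2$ and $s\equiv1$. Take $J$ equally spaced offsets from $0$ to $\varepsilon$, where $\varepsilon\ge(J-1)T^{-1/2}$. On every fixed tree, TCAB has

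$$
\mathbb E N(T)\ge T+c(J-1)T,
$$

and $\operatorname{Var}(S_j-S_i)\ge cT$ on every edge.

(b) *No delay.* Let $d=1$ and $s\equiv1$, with offsets $0$ and $\varepsilon\ge T^{-1/4}$. Every $1$-delayed design has

$$
\mathbb E N(T)\ge T+\frac{cT}{\log(1/\varepsilon)} .
$$

This holds even if the design is told the environment.

(c) *Short delay.* Let $d=1$, with offsets $0$ and $\varepsilon$. For every $B$-delayed design with $B\le\varepsilon^4T$, there is a deterministic sign sequence $(s_t)$ for which

$$
\mathbb E N(T)\ge T+c\sqrt\varepsilon\,T .
$$

Parts (a) and (b) use stationary environments. For $\varepsilon\ge T^{-1/8}\log T$, part (c) and Theorem 5.2(a) show that the optimal overhead with delay at most $\varepsilon^4T$ is $\Theta(\sqrt\varepsilon\,T)$. At $\varepsilon=T^{-1/10}$, for example, DCAB uses $O(T^{19/20})$ extra queries, while every round-by-round design uses $\Omega(T/\log T)$.

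We do not determine the best rate under unrestricted delay, and the exploration floor excludes deterministic policies. The constants and the exponent $1/8$ are not optimized, so the upper bounds are informative only for large horizons.

### 5.4 Variance reduction for policy contrasts

**Theorem 5.4 (Contrast variance).** Suppose Assumptions 3.1–3.3 hold and $|R|\le1$. Suppose also that, in every round and context, the mean rewards of any two actions differ by at most $L\eta$. Then DCAB satisfies, for all $i,j$,

$$
\operatorname{Var}(S_j-S_i)\le CT\sqrt\ell .
$$

The family in Theorem 5.3(a) meets these conditions. On it, deferral improves both cost and precision.

## A Coupling preliminaries

Write $\mathcal W_2$ for the quadratic Wasserstein distance. We use two published facts.

- **Gaussian coupling** (Zaitsev, 1987, Theorem 1.1, combined with Strassen's theorem). Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $1$. Let $G$ be centered Gaussian with the same covariance. For each $\lambda>0$ there is a coupling with $\mathbb P(|S-G|>\lambda)\le c_de^{-\lambda/c_d}$, where $c_d$ depends only on $d$.
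- **Empirical measures** (Horowitz and Karandikar, 1994). The empirical measure $\nu_n$ of $n$ independent draws from $\nu$ satisfies $\mathbb E\,\mathcal W_2^2(\nu_n,\nu)\le C'n^{-2/(d+4)}$. Here $C'$ depends only on $d$ and a bound on the moment of $\nu$ of order $d+5$.

**Lemma A.1 (Matching).** Given the past and the log, the pass selected for learner $j$ has the law of a single pass. Given the past, its displacement $Y_j$ satisfies

$$
\mathbb E|Y_j-V_j\gamma^j|^2\le C\log^2T .
$$

*Proof.* Given the log, the reflections are fixed orthogonal maps, so $\gamma^j$ is standard Gaussian. The Gaussian list is therefore i.i.d. and independent of the target's position. The matching depends only on the two lists. Hence the selected index is uniform and independent of the passes, which proves the first claim.

Let $\nu$ be the conditional law of a displacement, and let $\nu'=N(0,V_jV_j^\top)$. The conditional mean of $|Y_j-V_j\gamma^j|^2$ equals $\mathbb E\,\mathcal W_2^2(\nu_n,\nu'_n)$. After scaling by $1/B$, both laws have bounded moments. This mean is therefore at most

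$$
3\mathcal W_2^2(\nu,\nu')+CB^2n^{-2/(d+4)}=3\mathcal W_2^2(\nu,\nu')+C .
$$

It remains to bound $\mathcal W_2(\nu,\nu')$. Using common uniforms, couple the signs of a pass to independent signs $\tilde\sigma_t$ with the frozen means $m_{j,t}(W^j)$. The means differ only in doubled rounds, and there by at most $C\eta B/q$. Averaged over the log, the number of differing signs is dominated by a binomial variable of mean at most $C\eta B^2\le C$.

Freezing the state inside $g_{j,t}$ changes the displacement by at most $L^2\eta B^2\le L^2$. So the displacement is within $C$, in mean square, of

$$
\sum_t(\tilde\sigma_t-m_{j,t})v_{j,t}.
$$

Given the log, this sum has independent, bounded, centered terms and covariance $V_jV_j^\top$. Apply the Gaussian coupling with $\lambda=C\log T$, so that the exceptional probability is $O(T^{-2})$. Fourth moments are $O(B^2)$, so by Cauchy–Schwarz the exceptional event contributes $O(1)$ to the squared distance. ∎

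## B Proof of exactness

*Proof of Theorem 5.1.* Condition on the past. By Lemma A.1, it suffices to consider a single pass. The rounds of the log are independent, so we may reveal them one at a time as the pass proceeds.

Let $w$ be the current state and $h=h_{j,t}(w,\cdot)$. Let $\bar{\mathbb E}$ denote expectation over one query made with $\bar\pi_t$, so that $\bar{\mathbb E}h=1$. For bounded $\psi$, the mean of $\psi$ at the chosen observation is

$$
\mathbb E\left[\frac{\psi(O_t)+\psi(O'_t)}2+m_{j,t}(w)\,\frac{\psi(O_t)-\psi(O'_t)}2\right]
=\bar{\mathbb E}\psi+\overline{\operatorname{Cov}}(h,\psi)=\bar{\mathbb E}[h\psi].
$$

The last expression is the mean of $\psi$ under the standalone transition from $w$.

In a fallback round, the accepted observation has law proportional to $P_t(dx)\,\pi_{j,t}(a\mid w,x)\,Q_t(dr\mid x,a)$. Every learner has accepted by the time the round stops, because $\pi_{j,t}\ge1/L$. Induction over the rounds completes the proof. ∎

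## C Proof of the query-cost bounds

Define

$$
\Lambda=\sum_{\text{logged blocks}}Bq+\#\{\text{fallback rounds}\}.
$$

Then $\Lambda\le T$ and $\mathbb E N(T)-T\le L\,\mathbb E\Lambda$. We bound $\mathbb E\Lambda$. Both bounds are trivial when $\ell$ is bounded below, so we may assume that $T$ is large and $\ell\le\Gamma_0/8$.

Put $\beta=\eta^2B$. Fix a logged block and an edge $e=(i,j)$, condition on the past, and drop the subscript $e$. Let $\rho=|D|$ and $u=D/\rho$, with $u$ arbitrary if $\rho=0$. Let $D^+$ be the difference after the block, and put $\bar D=\mathbb ED^+$.

**Lemma C.1 (One block).** We can write $D^+=\bar D+\eta(Zu+\Xi)$, with a centered scalar $Z$ and a centered vector $\Xi$, so that:

1. $|\bar D-D|\le C\eta B\delta$, $\;|\bar D|\le(1+C\beta)\max\{\rho,\tfrac32\varepsilon\}$, and $\mathbb E|D^+-\bar D|^3\le C\beta^{3/2}$.
2. $\mathbb E|\Xi|^2\le CB\delta^2/q$.
3. $Z=0$ on a non-reflecting edge. On a reflecting edge, Assumption 3.3 gives $\mathbb EZ^2\ge cqB$.

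*Proof.* **Part 1.** Assumption 3.1 implies that each $b_{j,t}$ is $C$-Lipschitz and that

$$
|b_{j,t}(w)-b_{i,t}(w')|\le C(|w-w'|+\varepsilon).
$$

Start the noise-free recursions $w^j_{t+1}=w^j_t+\eta b_{j,t}(w^j_t)$ at $W^j$. If $|w^j_t-w^i_t|\ge\varepsilon$, Assumption 3.2 shows that one step multiplies this distance by at most $1+C\eta^2$. Otherwise the next distance is at most $\tfrac32\varepsilon$. So the first two bounds hold for the noise-free difference.

By Theorem 5.1, each learner follows its standalone law within the block. Burkholder's and Gronwall's inequalities, with $\eta B\le1$, give $\|W^j_t-w^j_t\|_3\le C\sqrt\beta$. This yields the third bound.

Expanding $b_{j,t}$ to first order gives

$$
|\mathbb EW^j_{t+1}-w^j_{t+1}|\le(1+C\eta)\,|\mathbb EW^j_t-w^j_t|+C\eta\beta .
$$

The mean therefore ends within $C\eta^3B^2\le C\beta\varepsilon$ of the noise-free state. The first two bounds absorb this error.

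**Part 2.** If a reflection is performed, then $V_iz=\lambda u$, where

$$
\lambda^2=\big(u^\top(V_iV_i^\top)^{-1}u\big)^{-1}\ge\lambda_{\min}(V_iV_i^\top).
$$

Put $Z=-2\lambda\langle z,\gamma^i\rangle$ in that case, and $Z=0$ otherwise. Then

$$
\frac{D^+-D}{\eta}=Zu+(M_j-M_i)+(V_j-V_i)\gamma^j+(Y_j-V_j\gamma^j)-(Y_i-V_i\gamma^i).
$$

Let $\Xi$ be the centered sum of the last four terms, and let $I_t$ indicate a doubled round. At the starting states, the functions $g$ of the two learners differ by at most $C\delta$, and $|m_{j,t}-m_{i,t}|\le CI_t\delta/q$.

By (1), the independent summands of $M_j-M_i$ have norm at most $C\delta(1+I_t/q)$. The columns of $V_j-V_i$ have norm at most $CI_t\delta/q$. Both terms thus have variance at most $CB\delta^2/q$. By Lemma A.1, the last two terms contribute at most $C\log^2T\le CB\varepsilon^2$.

**Part 3.** Since $h_{i,t}\le L$, variances under $\bar\pi_t$ are at least $1/L$ times those under learner $i$. Assumption 3.3 and (1) then give $\mathbb E[V_iV_i^\top]\succeq cqB\,I_d$. The columns of $V_i$ are independent, so

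$$
\mathbb E\|V_iV_i^\top-\mathbb E[V_iV_i^\top]\|_F\le C\sqrt{qB}.
$$

Finally, $q\ge\sqrt\ell\ge T^{-1/16}$, so $qB$ is large. Hence $\mathbb EZ^2\ge4\,\mathbb E\lambda_{\min}(V_iV_i^\top)\ge cqB$. ∎

For a smooth function $\Phi$, expand $\Phi(D^+)$ around $\bar D$ and then move the Hessian to $D$. By Part 1, the remainder is at most $C\|\nabla^3\Phi\|_\infty\,\beta(\eta B\delta+\sqrt\beta)$. The lower bound on $\varepsilon$ gives $\eta B\le\varepsilon^2/\log^2T$ and $\sqrt\beta\le\varepsilon^3/\log^3T$. Therefore

$$
\mathbb E\Phi(D^+)\le\Phi(\bar D)+\frac{\eta^2}2\,\mathbb E\big[(Zu+\Xi)^\top\nabla^2\Phi(D)(Zu+\Xi)\big]+\frac{C\|\nabla^3\Phi\|_\infty\,\beta\delta\varepsilon^2}{\log^2T}. \tag{2}
$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$.

*Proof of Theorem 5.2(a).* For a constant $\kappa$ chosen below, take

$$
\Phi(D)=f(|D|),\qquad f(\rho)=\int_0^\rho\chi(y/\varepsilon)\,e^{-\kappa y}\,dy .
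$$

Then $\|\nabla^2\Phi\|_\infty\le C_\kappa/\varepsilon$ and $\|\nabla^3\Phi\|_\infty\le C_\kappa/\varepsilon^2$. Since $f$ is nondecreasing and vanishes on $[0,2\varepsilon]$, Lemma C.1 gives

$$
\Phi(\bar D)-\Phi(D)\le C\beta\rho\,\sup_{y\ge\rho}f'(y). \tag{3}
$$

*Non-reflecting edges.* Here $\delta\le4\varepsilon$ and $Z=0$. So (2) and (3) give

$$
\mathbb E\Phi(D^+)-\Phi(D)\le C_\kappa\beta\varepsilon/q . \tag{4}
$$

*Reflecting edges.* Here $f'(\rho)=e^{-\kappa\rho}$ and $f''(\rho)=-\kappa e^{-\kappa\rho}$. Also $\delta\le\frac43\rho$ and $\delta\le\Gamma=q^2$. Hence

$$
\mathbb E|\Xi|^2\le CBq\rho\le CBq\,\Gamma_0 .
$$

Fix $\Gamma_0$ small enough that this is at most $\mathbb EZ^2/4$. Then

$$
\mathbb E(Z+\langle\Xi,u\rangle)^2\ge\tfrac12\mathbb EZ^2-\mathbb E|\Xi|^2\ge cqB .
$$

The Hessian has eigenvalue $f''(\rho)$ along $u$ and $f'(\rho)/\rho$ on the orthogonal complement. So (2) and (3) give

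$$
\mathbb E\Phi(D^+)-\Phi(D)\le\beta q\left[e^{-\kappa\rho}(C-c\kappa)+\frac{C_\kappa}{\log^2T}\right],
$$

where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa=2C/c$. Since $\rho\le1$, for large $T$ we obtain, with a new constant $c$,

$$
\mathbb E\Phi(D^+)-\Phi(D)\le-c\beta q\le-c\beta\delta/q . \tag{5}
$$

*Summation.* Since $q\ge\sqrt\ell$, (4) and (5) show that every edge satisfies

$$
\mathbb E\Phi_e(D_e^+)-\Phi_e(D_e)+c\beta\,\delta_e/q\le C\beta\,\varepsilon_e/\sqrt\ell .
$$

Let $\Psi=\sum_e\Phi_e(D_e)$, which starts at $0$, and note that $\sum_e\delta_e/q=q$. Sum over the edges and over the logged blocks. There are at most $1/\beta$ such blocks, so

$$
\mathbb E\Psi_{\mathrm{stop}}+\frac cT\,\mathbb E\sum_{\text{logged blocks}}Bq\le C\sqrt\ell .
$$

We have $\Phi_e(D_e)\ge e^{-\kappa}(\min\{|D_e|,1\}-3\varepsilon_e)$. Thus $\Gamma>\Gamma_0$ implies

$$
\Psi\ge e^{-\kappa}(\Gamma_0-4\ell)\ge e^{-\kappa}\Gamma_0/2 .
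$$

By Markov's inequality, Step 1 triggers the fallback with probability at most $C\sqrt\ell$. The incomplete block has fewer than $B\le T\sqrt\ell$ rounds. Therefore $\mathbb E\Lambda\le CT\sqrt\ell$. ∎

*Proof of Theorem 5.2(b).* Now take $f(\rho)=\int_0^\rho\chi(y/\varepsilon)\,y\,dy$. Then $\|\nabla^2\Phi\|_\infty\le C$, $\|\nabla^3\Phi\|_\infty\le C/\varepsilon$ and $\delta^2\le C(\Phi(D)+\varepsilon^2)$. With $Z=0$, Lemma C.1 and (2) give

$$
\mathbb E\Phi(D^+)+\varepsilon^2\le(1+C\beta/q)\,(\Phi(D)+\varepsilon^2).
$$

Iterating until logging stops gives $\mathbb E\delta_e\le C\varepsilon_ee^{C_2/q}$ for a constant $C_2$. Hence $\mathbb E\Gamma_{\mathrm{stop}}\le C\ell e^{C_2/q}$.

Take $C_1=2C_2$. The claim is trivial if $q=1$. Otherwise Markov's inequality bounds the fallback probability by $C\sqrt\ell/q\le C/\log(1/\ell)$. The logged blocks contribute at most $qT$ to $\Lambda$, and the incomplete block at most $B$. ∎

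## D Proofs of the lower bounds

All constants in this appendix are absolute. Write $H=(\mathbb EN(T)-T)/T$. Taking $\varepsilon_*$ small forces $T$ to be large.

### D.1 Tree coupling

*Proof of Theorem 5.3(a).* Fix an edge $\{i,j\}$ with $\alpha=\alpha_j-\alpha_i\ge\eta$. The difference $D_t=W^j_t-W^i_t$ is a martingale with increments of norm at most $8\eta$. Let $\tau$ be the first time that either state has norm greater than $1$.

The risky probabilities differ by

$$
\Delta_t(\phi)=F(\langle W^j_t,\phi\rangle)-F(\langle W^i_t,\phi\rangle)+\alpha ,
$$

and the mismatch probability is $\mathbb E_\phi|\Delta_t(\phi)|$. The function $\Delta_t-\alpha$ is odd in $\phi$. For $t<\tau$, it follows that

$$
\tfrac12\big(|\Delta_t(\phi)|+|\Delta_t(-\phi)|\big)\ge\max\{c|\langle D_t,\phi\rangle|,\alpha\}. \tag{6}
$$

On a mismatch, the two rewards are conditionally independent and centered. The unshared risky draws of the two learners have total density $|\Delta_t(\phi)|$. Let $y=D_{t+1}-D_t$, and let $v$ be a unit vector orthogonal to $D_t$. Given the past, on $\{t<\tau\}$,

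$$
\mathbb E\langle y,v\rangle^2\ge\eta^2\,\mathbb E_\phi\big[|\Delta_t(\phi)|\langle\phi,v\rangle^2\big]\ge c\eta^2(|D_t|+\eta).
$$

Let $u\perp v$ be a unit vector with $D_t=|D_t|u$. Then

$$
|D_t+y|\ge|D_t|+\langle y,u\rangle+\frac{\langle y,v\rangle^2}{2(|D_t|+8\eta)} .
$$

So $|D_t|$ has drift at least $c\eta^2$ before $\tau$.

Put $x=(t-1)/T$. Doob's and Burkholder's inequalities give $\mathbb P(\tau\le t)\le Cx^2$. Since $|D_\tau|\le C$,

$$
\mathbb E\big[|D_t|\mathbf 1\{t<\tau\}\big]\ge cx-Cx^2 .
$$

By (6), the mismatch probability is at least $c|D_t|$ before $\tau$. Summing over $x$ below a small constant gives at least $cT$ expected mismatches on this edge. Each mismatch costs TCAB one query, and there are $J-1$ edges.

Finally, the reward differences are martingale differences with conditional second moment $\mathbb E_\phi|\Delta_t(\phi)|$. So $\operatorname{Var}(S_j-S_i)$ equals the expected number of mismatches on the edge. ∎

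The exact tie between the actions is not essential for the cost bound. The process on one edge uses at most $2T$ rewards. By Pinsker's inequality, the bound persists when the risky mean is $c'T^{-1/2}$ for a small constant $c'>0$.

### D.2 Designs without delay

From now on $d=1$. Put $P^j=F(W^j)$, and let $p^j$ be learner $j$'s risky probability. We have $F'=f_1(F)$ and $F''=f_2(F)$ for polynomials $f_1,f_2$, where $f_1(P)=2(P-\frac14)(\frac34-P)$.

Let $a_j=f_1(P^j)/p^j$. In the learner's own filtration, Taylor expansion gives

$$
P^j_{t+1}-P^j_t=\eta a_jR^j_t+O(\eta^2),\qquad \mathbb E[P^j_{t+1}-P^j_t]=\frac{\eta^2f_2(P^j)}{2p^j}+O(\eta^3). \tag{7}
$$

*Proof of Theorem 5.3(b).* For a $1$-delayed design, (7) also holds given the joint past. Let $y=p^1-p^0$, let $\xi$ be its increment, and put $k=(|y|+\varepsilon^2)^{1/2}$.

The actions differ with probability at least $|y|$, and then two queries are needed. Hence

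$$
H\ge\frac1T\sum_t\mathbb E|y_t| .
$$

By (7), we also have $|\mathbb E\xi|\le C\eta^2(|y|+\varepsilon)$.

We bound $\|a_1R^1-a_0R^0\|_2$ from below in two ways. When the actions differ, exactly one reward is nonzero. So the norm is at least

$$
\min\{a_0,a_1\}\sqrt{|y|}\ge a_0\sqrt{|y|}-Ck^2 .
$$

By the triangle inequality, it is also at least

$$
\left|\frac{f_1(p^1-\varepsilon)}{\sqrt{p^1}}-\frac{f_1(p^0)}{\sqrt{p^0}}\right|\ge\varepsilon|f_1'(p^0)|-Ck^2 .
$$

Put $\omega=\frac12\min\{a_0,|f_1'(p^0)|\}$. Averaging the two bounds and using $\eta\le\varepsilon^2$ gives $\|\xi\|_2\ge\eta k(\omega-Ck)$. Therefore

$$
\mathbb E\xi^2\ge\eta^2k^2\big(\omega^2/2-Ck^2\big).
$$

Define $\psi$ on $[-1,1]$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(|y|+\varepsilon^2)$. Then $|\psi'|\le\lambda:=\log(1+\varepsilon^{-2})$. Since $|\xi|\le C\varepsilon^2$, we have $\psi''\ge c/k^2$ between $y$ and $y+\xi$. Thus

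$$
\mathbb E\psi(y+\xi)-\psi(y)\ge\eta^2\big(c\omega^2-C\lambda(|y|+\varepsilon)\big). \tag{8}
$$

The variable $\omega$ is a continuous function of $W^0$, positive except at $0$. For $t\ge1+T/2$, we have $\mathbb E(W^0_t)^2\ge\frac12$ and $\mathbb E(W^0_t)^4\le C$. The Paley–Zygmund and Markov inequalities then give $\mathbb E\omega_t^2\ge c$.

Sum (8) up to time $t$, use $0\le\psi(y)\le\lambda|y|$, and average over $t\le T$. This gives

$$
\lambda H\ge c-C\lambda(H+\varepsilon).
$$

For small $\varepsilon$, we conclude that $H\ge c/\lambda$. Exactness was used in only one environment. ∎

### D.3 Designs with short delay

Let $s$ be constant within each block, with independent fair signs across blocks. It suffices to bound $H$ averaged over these signs.

Fix a full block, and condition on the past and on the block's sign. Let $Y_j$ now denote learner $j$'s total reward in the block, and let $k_j$ be its expected number of risky actions. Write the expected number of queries in the block as $B(1+q)$. We may assume $q<\infty$.

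**Lemma D.1 (Information inequality).** We have $|k_1-k_0|\le Bq$ and

$$
(k_1-k_0)^2\le4Bq\;\mathbb E(Y_1-Y_0)^2 .
$$

*Proof.* Each round with different actions needs an extra query, which gives the first bound.

Let $S$ be the sum of all rewards queried in the block. By Wald's identity, $\mathbb ES^2$ is the expected number of risky queries. So $\mathbb ES^2\le k_j+Bq$. Likewise, $\mathbb EY_j^2=k_j$.

Change the risky mean to $\theta$ in this block only. The likelihood ratio of the queries is $\mathcal L_\theta=\prod(1+\theta R)$. The relative entropy of the original law with respect to the new one is $O(\theta^2)$. Hence $\mathbb E(\sqrt{\mathcal L_\theta}-1)^2=O(\theta^2)$. Write

$$
\frac{\mathcal L_\theta-1}\theta=\frac{2(\sqrt{\mathcal L_\theta}-1)}\theta+\frac{(\sqrt{\mathcal L_\theta}-1)^2}\theta .
$$

As $\theta\to0$, the first term is bounded in $L^2$ and tends to $S$ almost surely. The second tends to $0$ in $L^1$. Since $Y_j$ is bounded, the derivative of $\mathbb E_\theta Y_j$ at $0$ is $\mathbb E[Y_jS]$.

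By exactness, the same derivative can be computed in a standalone run, where $S=Y_j$. So $\mathbb E[Y_jS]=k_j$, and therefore $\mathbb E(S-Y_j)^2\le Bq$. Now apply Cauchy–Schwarz to the identity

$$
k_1-k_0=\mathbb E\big[(Y_1-Y_0)(2S-Y_0-Y_1)\big]. \qquad\blacksquare
$$

*Proof of Theorem 5.3(c).* Put $\beta=\eta^2B\le\varepsilon^4$. At the start of the block, let $y=P^1-P^0$ and $\delta=|y|+\varepsilon$. Let $\xi$ be the increment of $y$ over the block.

Within the block, each $P^j$ moves by $O(\sqrt\beta)$ in $L^4$. Summing (7) separately for each learner gives

$$
|\mathbb E\xi|\le C\beta\delta,\qquad \mathbb E\xi^4\le C\beta^2,\qquad \mathbb E\big(\xi-\eta a_0(Y_1-Y_0)\big)^2\le C\beta\delta^2, \tag{9}
$$

with $a_0$ evaluated at the start of the block. Similarly,

$$
k_1-k_0=B\big(y+\varepsilon s+O(\sqrt\beta)\big).
$$

Call the block *aligned* if $sy\ge0$. Given the past, this has probability at least $\frac12$. In an aligned block, $|k_1-k_0|\ge B\delta/2$. Lemma D.1 and (9) then give

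$$
q\ge\frac\delta2,\qquad \mathbb E\xi^2\ge\frac{\beta a_0^2\delta^2}{32q}-C\beta\delta^2. \tag{10}
$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=\varepsilon/(|y|+\varepsilon)^2$. This function is convex and satisfies $|\psi'|\le1$. Hence

$$
\mathbb E\psi(y+\xi)-\psi(y)\ge-C\beta\delta+\frac{\varepsilon}{8\delta^2}\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le\varepsilon\}\big].
$$

By (9), the truncation loses at most $C\beta^2/\varepsilon^2\le C\beta\delta^2$. In an aligned block, (10) therefore gives

$$
\mathbb E\psi(y+\xi)-\psi(y)+\beta q\ge\beta\left(\frac{ca_0^2\varepsilon}q+q-C\delta\right)\ge\beta\big(ca_0\sqrt\varepsilon-C\delta\big).
$$

In any other block, the left side is at least $-C\beta\delta$.

Index the full blocks by $b$. We have $\sum_b\beta\,\mathbb Eq_b\le H$, and (10) gives $\sum_b\beta\,\mathbb E\delta_b\le4H$. Also $\mathbb Ea_0\ge c$, because $\mathbb E(W^0_t)^2\le4$.

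Sum over the blocks before $b$, and use $0\le\psi(y)\le|y|$, to obtain

$$
\mathbb E\delta_b+CH\ge c\sqrt\varepsilon\,(b-1)\beta .
$$

Multiplying by $\beta$ and summing over $b\le\lfloor1/\beta\rfloor$ gives $CH\ge c\sqrt\varepsilon$. ∎

## E Proof of the variance bound

*Proof of Theorem 5.4.* Treat each logged block and each fallback round as one step. Let $G$ be the contribution of a step to $S_j-S_i$. In a logged block,

$$
G=\sum_t(\sigma^j_t-\sigma^i_t)\,\frac{R_t-R'_t}2 .
$$

Reveal the log along the pass of learner $j$, as in Appendix B. The term $\sigma^j_t(R_t-R'_t)/2$ has conditional second moment at most $q$. Its conditional mean is the mean reward under learner $j$ minus that under $\bar\pi_t$. By (1) and the gap condition, this mean has size at most $C\eta\Gamma\le C\eta q$. The same holds for learner $i$.

Given the past, it follows that

$$
|\mathbb EG|\le C\eta Bq,\qquad \mathbb EG^2\le CBq+C(\eta Bq)^2\le CBq .
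$$

In a fallback round, $|\mathbb EG|\le C\eta$ and $\mathbb EG^2\le4$.

Decompose $S_j-S_i$ over the steps into a martingale and a predictable part. The martingale has variance at most $C\,\mathbb E\Lambda$. The predictable part has size at most $C\eta\Lambda$, so its square is at most $C\Lambda$. Appendix C gives $\mathbb E\Lambda\le CT\sqrt\ell$, which completes the proof. ∎
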